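# On the Order of Identifiability of Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The c-gID algorithm decides whether a conditional causal effect is determined by a causal graph and a collection of distributions $Q[A]=P(A\mid do(V\setminus A))$. We ask how far from determined the effect is when the answer is no. Suppose that each hidden confounder leaves its most likely value with probability at most $\epsilon$. If models that agree on the inputs can disagree on the effect by about $\epsilon^k$ and no more, we call $k$ the *order* of the effect. Infinite order is equivalent to c-gID. At finite order, both reductions behind the exact theory fail: several experiments can jointly reduce the bias within one c-component, and a conditional effect can have much higher order than its equivalent unconditional effect. We prove a replacement reduction that holds at every order. We then give a sound and complete polynomial-time algorithm that decides whether the order is $0$, $1$, or at least $2$, and show that deciding whether it is at least $3$ is coNP-hard. When directed edges are transitive within c-components, we determine the order exactly.

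## 1 Introduction

This paper concerns a conditional causal effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ that cannot be computed from the available observational and interventional distributions. Identification algorithms treat all such effects alike. Yet a bidirected edge is often drawn only because a little confounding cannot be ruled out. It then matters whether the unavoidable error is proportional to that confounding, to its square, or to a higher power.

Exact identification from observational data was settled by Shpitser and Pearl [2006a] and Huang and Valtorta [2006], and for conditional effects by Shpitser and Pearl [2006b]. Lee et al. [2019] and Kivva et al. [2022] allowed several experiments (gID). The conditional version, c-gID, was studied by Lee et al. [2020] and Correa et al. [2021], and solved under positivity by Kivva et al. [2023]. For more general inputs, do-calculus is incomplete [Kivva et al., 2026].

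Less is known about weak confounding. Li et al. [2023] and Jiang et al. [2023] bound the effect of a treatment whose confounders are rare or have low entropy. Greenland [2003] and Ding and Miratrix [2015] show that M-bias tends to be smaller than ordinary confounding bias. Schulman and Srivastava [2016] study the stability of identifiable effects, including under omitted weak edges. Polynomial programming gives numerical bounds for a given instance [Duarte et al., 2024], and such bounds can guide the choice of experiments [Maringgele and Etesami, 2026]. Saengkyongam and Silva [2020] combine experiments under additive Gaussian noise. None of these works determines the best error rate for a general graph and a general collection of experiments.

Here we study that rate for the c-gID problem. Our results are a reduction of any conditional effect to single-variable conditionals (Theorem 1), a complete algorithm up to order two (Theorem 2), an exact formula for a broad class of graphs (Theorem 3), and hardness at order three (Theorem 4).

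Several tools are borrowed. Möbius potentials and decay of correlations are standard for Gibbs measures [Georgii, 2011]. Our counterexamples use a factorization of monomials from Evans [2018]. Carrying a discrepancy through the graph by enlarging domains follows Kivva et al. [2022, 2023]; see also Karvanen [2026].

## 2 Preliminaries

### 2.1 Notation and definitions

Capital letters denote sets of variables, and bold letters denote their realizations. A lower-case letter denotes a single variable and, inside formulas, its value. All domains are finite, and $\|\cdot\|$ is the maximum norm. We fix a reference value $w^\circ$ for each variable $w$ and put $\Delta_wf:=f-f|_{w=w^\circ}$.

**Causal graph.** The graph $\mathcal G$ is a semi-Markovian DAG with observed variables $V$. Each hidden variable has no parents and two children, and is drawn as a bidirected edge. The set $Pa(C)$ consists of $C$ and its observed parents. A nonempty set $C\subseteq V$ is *connected* if the bidirected edges inside $C$ connect it. The *c-components* of a set are its maximal connected subsets. The *root set* $Rt(C)$ consists of the vertices of $C$ with no child in $C$.

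**Causal model.** A model consists of independent hidden variables $U$ and mechanisms $P(v\mid pa(v),\mathbf u)$, which may ignore some parents. For $A\subseteq V$, define

$$Q[A]:=P(A\mid do(V\setminus A))=\mathbb E_{U}\prod_{v\in A}P(v\mid pa(v),U).$$

We write $Q[A'\mid A'']$ for a conditional of $Q[A'\cup A'']$. The following facts are standard [Tian and Pearl, 2003].

- **(Q1)** $Q[A]$ depends only on $Pa(A)$, and $P(\mathbf v)\le Q[A]\le1$.
- **(Q2)** $Q[A]$ is the product of $Q[C]$ over the c-components $C$ of $A$. Each factor is computable from $Q[A]$.
- **(Q3)** $\sum_hQ[A]=Q[A\setminus\{h\}]$ for $h\in Rt(A)$. Hence $Q[B]$ is computable from $Q[A]$ whenever $B$ is ancestral in the induced subgraph $\mathcal G[A]$.

Fix disjoint sets $X,Y,Z\subseteq V$ with $Y\neq\emptyset$. Let $S$ consist of $Y\cup Z$ and its ancestors in $\mathcal G[V\setminus X]$. Then

$$P_{\mathbf x}(\mathbf y\mid\mathbf z)=\frac{\sum_{S\setminus(Y\cup Z)}Q[S]}{\sum_{S\setminus Z}Q[S]}.\tag{1}$$

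### 2.2 Conditional generalized identifiability (c-gID)

Let $\mathbb A$ be a collection of subsets of $V$. An effect is *c-gID* (*gID* if $Z=\emptyset$) when any two models with $P(\mathbf v)>0$ that agree on $\{Q[A]\}_{A\in\mathbb A}$ also agree on the effect. The exact theory rests on two reductions.

- **One input suffices** [Kivva et al., 2022]. For connected $C$, the factor $Q[C]$ is gID if and only if it is identifiable in $\mathcal G[A]$ for some $A\in\mathbb A$ containing $C$.
- **Conditioning can be removed** [Kivva et al., 2023]. Let $W$ be the maximal subset of $Z$ that rule 2 of do-calculus turns into an intervention. Then $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is c-gID if and only if $P_{\mathbf x,\mathbf w}(\mathbf y,\mathbf z\setminus\mathbf w)$ is gID.

### 2.3 Order of identifiability

Let $\mathbb M_{\epsilon,\delta}$ be the set of models in which $P(\mathbf v)\ge\delta$ for all $\mathbf v$, and every hidden variable has a value of probability at least $1-\epsilon$. Two such models form an *admissible pair* if they have the same observed domains and the same $Q[A]$ for all $A\in\mathbb A$. For a quantity $\theta$ determined by the model, $\mathsf D\theta:=\theta^{(2)}-\theta^{(1)}$ is its difference across the pair.

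**Definition 1 (order).** The *gap* $g_\theta(\epsilon,\delta)$ is the supremum of $\|\mathsf D\theta\|$ over admissible pairs. The quantity $\theta$ is *$k$-known* if $g_\theta(\epsilon,\delta)=O(\epsilon^k)$ as $\epsilon\to0$, for every $\delta>0$. Its *order* is

$$\operatorname{ord}\theta:=\sup\{k\ge0:\theta\text{ is }k\text{-known}\}.$$

Implied constants may depend on $\mathcal G$, $\mathbb A$, the query and $\delta$. Note that $V$ has at most $1/\delta$ joint values. Half the gap is the least worst-case error of any estimate of $\theta$ computed from the exact inputs.

**Example 1.** Let $x_i\to y$ and $x_i\leftrightarrow y$ for $i=1,2$. Suppose we have observational data and the two single-treatment experiments. The joint effect is not gID, and any two of the three inputs give order $1$. All three together give order $2$:

$$P_{x_1,x_2}(y)=\frac{P_{x_1}(y\mid x_2)\,P_{x_2}(y\mid x_1)}{P(y\mid x_1,x_2)}+O(\epsilon^2).$$

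Thus the first reduction does not preserve order.

**Example 2.** Let $x\to z_1$ and $x\leftrightarrow z_1\leftrightarrow\cdots\leftrightarrow z_n\leftrightarrow y$, with $\mathbb A=\{V\}$. Here $W=\emptyset$. The joint effect $P_x(y,\mathbf z)$ has order $1$, whereas $P_x(y\mid\mathbf z)$ has order $n+1$. Thus the second reduction does not preserve order either.

The orders in both examples follow from Theorem 3, and the displayed formula follows from Lemma 1.

## 3 Main results

Delete from $\mathcal G[S]$ all directed edges leaving $Z$. For $s\in S$, let $d(s)$ be the least number of bidirected edges on a path from $s$ to $Y$ in the remaining graph, ignoring directions. Put $d(s)=\infty$ if there is no such path. For $w\in S\setminus Z$, define

$$\kappa(w):=\operatorname{ord}Q[w\mid S\setminus\{w\}]=\operatorname{ord}\Delta_w\log Q[S].$$

The two orders coincide because, by (Q1), the two quantities are Lipschitz functions of each other on $\mathbb M_{\epsilon,\delta}$.

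**Theorem 1.** For every $\mathcal G$ and $\mathbb A$,

$$\operatorname{ord}P_{\mathbf x}(\mathbf y\mid\mathbf z)=\min_{w\in S\setminus Z}\{\kappa(w)+d(w)\}.$$

In words, ambiguity arises at a variable $w$, and it loses one power of $\epsilon$ at each bidirected edge on its way to $Y$.

**Proposition 1.** The order of $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is infinite if the effect is c-gID. Otherwise it is at most $2|V|-2$.

To compute $\kappa$, fix a topological order $<$ on $V$. For $v,w\in V$, let

$$N_v:=\{v\}\cup\{a<v:a\leftrightarrow v\},\qquad I_{v,w}:=\{a\in N_v:w\in Pa(\{a,v\})\}.$$

In $\mathbb R^{N_v}$, let $e_a$ be a unit vector and let $\mathbf 1_A$ be the indicator of $A\cap N_v$. A subspace $L$ *matches $r$ on $I$* if some vector of $L$ agrees with $r$ on the coordinates in $I$. A vertex is *covered* if it belongs to some $A\in\mathbb A$.

> **Algorithm 1**
>
> **Function ORDER**$(X,Y,Z,\mathbb A,\mathcal G)$
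> 1. For each $v\in S$, set $L_v\leftarrow$ **SPAN**$(v)$.
> 2. Return the minimum of $2$ and the values **LOCAL**$(w)+d(w)$, for $w\in S\setminus Z$.
>
> **Function SPAN**$(v)$
> 1. Set $L\leftarrow\operatorname{span}\{\mathbf 1_A:v\in A\in\mathbb A\}$.
> 2. While some $a\in N_v\setminus Pa(v)$ has $e_a\notin L$ and $L$ matches $e_a$ on $I_{v,a}$, set $L\leftarrow L+\mathbb Re_a$.
> 3. Return $L$.
>
> **Function LOCAL**$(w)$
> 1. If some $v\in S$ with $w\in Pa(v)$ is not covered, return $0$.
> 2. If for some $v\in S$ the space $L_v$ does not match $\mathbf 1_S$ on $I_{v,w}$, return $1$.
> 3. Return $2$.

**Theorem 2.** Algorithm 1 is sound and complete: it returns $\min\{2,\operatorname{ord}P_{\mathbf x}(\mathbf y\mid\mathbf z)\}$.

**Remark 1.** The algorithm runs in polynomial time. It needs only shortest paths and polynomially many Gaussian eliminations on $0/1$ matrices.

**Corollary 1.** Let $\mathbb A=\{V\}$ and $Z=\emptyset$. Then $P_{\mathbf x}(\mathbf y)$ has order $1$ if there is a directed path from $X$ to some $v\in S$ whose other vertices all have a bidirected edge to $v$. Otherwise its order is at least $2$.

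Call $\mathcal G$ *c-transitive* if $a\to b\to c$ implies $a\to c$ whenever $a,b,c$ lie in one c-component of $V$. The class contains the front-door and napkin graphs, both examples above, and every graph in which all observed ancestors are parents.

**Theorem 3.** Let $\mathcal G$ be c-transitive. For $H\subseteq V$, consider the linear system

$$\sum_{A\in\mathbb A}\gamma_A\,\mathbf 1[C\subseteq A]=\mathbf 1[C\subseteq S]\tag{2}$$

in the unknowns $\gamma_A$, with one equation for each connected $C$ such that $Rt(C)=H$, $w\in Pa(C)$ and $|C|\le k$. Then $\kappa(w)$ is the supremum of the integers $k\ge0$ for which (2) is solvable for every $H$.

Together with Theorem 1, this gives the exact order of every conditional effect in such a graph. For fixed $k$, it tests for order at least $k$ in polynomial time.

**Example 3.** Take $n$ treatments as in Example 1, with experiments on subsets of them. By linear duality in (2), the order of $P_{\mathbf x}(y)$ is the least degree of a polynomial that vanishes at the indicator vectors of the intervened sets but not at $(1,\dots,1)$. With all experiments on at most $r<n$ treatments, the order is $r+1$.

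In general graphs, Algorithm 1 has no polynomial-time extension to the next level unless P = NP.

**Theorem 4.** Deciding whether $\operatorname{ord}P_{\mathbf x}(\mathbf y\mid\mathbf z)\ge3$ is coNP-hard, even when $Z=\emptyset$.

**Remark 2.** Whenever Algorithm 1 returns $k<2$, or Theorems 1 and 3 give a finite order $k$, the proofs show that the gap is $\Theta(\epsilon^k)$ for every sufficiently small $\delta$.

## 4 Proof of Theorem 1

Write $g$ for the gap of $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ and $g_w$ for the gap of $\Delta_w\log Q[S]$. Put $\epsilon^\infty:=0$. We use two lemmas, which are proved in Appendix A.

**Lemma 1.** Let $\psi_C:=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log Q[B]$, so that $\log Q[A]=\sum_{C\subseteq A}\psi_C$. Then $\psi_C$ depends only on $Pa(C)$, vanishes unless $C$ is connected, and satisfies $\|\psi_C\|=O(\epsilon^{|C|-1})$ on $\mathbb M_{\epsilon,\delta}$.

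**Lemma 2.** Fix $\mathbf x$, $\mathbf z$ and an admissible pair. For $\tau\in[0,1]$, let $\mu_\tau$ be the distribution of $S\setminus Z$ proportional to $Q^{(1)}[S]^{1-\tau}Q^{(2)}[S]^\tau$. If $f$ depends only on variables with $d\ge j$, then

$$|\operatorname{Cov}_{\mu_\tau}(\mathbf 1[Y=\mathbf y],f)|=O(\epsilon^j)\,\|f\|.$$

**Sufficiency.** Let $f=\mathsf D\log Q[S]$. By (1) and differentiation in $\tau$,

$$\mathsf DP_{\mathbf x}(\mathbf y\mid\mathbf z)=\int_0^1\operatorname{Cov}_{\mu_\tau}(\mathbf 1[Y=\mathbf y],f)\,d\tau.$$

List $S\setminus Z$ as $w_1,w_2,\dots$ in nondecreasing order of $d$. Let $f_i$ be $\Delta_{w_i}f$ with $w_1,\dots,w_{i-1}$ set to their reference values. By telescoping, $f-\sum_if_i$ is constant. Each $f_i$ depends only on variables with $d\ge d(w_i)$, and $\|f_i\|\le g_{w_i}$. Lemma 2 gives

$$g(\epsilon,\delta)=O\Big(\sum_{w\in S\setminus Z}\epsilon^{d(w)}g_w(\epsilon,\delta)\Big).\tag{3}$$

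**Necessity.** Fix $w\in S\setminus Z$ with $d(w)<\infty$, an admissible pair, and two realizations $\mathbf v_+,\mathbf v_-$ that differ exactly at $w$. Put $q_\pm=Q[S](\mathbf v_\pm)$. Take a simple path $w=s_0,\dots,s_m\in Y$ attaining $d(w)$.

We append the same new coordinates to both models. The original mechanisms ignore them. First we add independent signals.

- If the edge between $s_{i-1}$ and $s_i$ is directed, append a uniform sign $\zeta_i$ to its tail. By the definition of $d$, the tail is not in $Z$.
- If that edge is bidirected, append $\zeta_i$ to its hidden variable. It equals $0$ with probability $1-\epsilon$ and is a uniform sign otherwise.
- Append a uniform sign $\zeta_{m+1}$ to $s_m$.

Let $\zeta_0=\pm1$ when the original value of $w$ agrees with $\mathbf v_\pm$. Each $s_i$ can then read $\zeta_i$ and $\zeta_{i+1}$.

Next, append a binary flag to every $s\in S$. Call $s$ *ready* if its original value agrees with $\mathbf v_+$ or $\mathbf v_-$, and all its parents in $S$ have flag $1$. A vertex that is not ready has flag $0$. A ready vertex off the path has flag $1$. A ready $s_i$ has flag $1$ with probability $(1+\zeta_i\zeta_{i+1})/2$. Finally, with probability $\lambda$, each $s\in S$ independently replaces its appended coordinates by uniform ones.

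This construction multiplies each $Q[A]$ by a factor that is the same in both models. A vertex receives at most three new bits. So for $\lambda\in[1/2,1]$, the new pair is admissible in $\mathbb M_{2\epsilon,\delta'}$ with $\delta'=16^{-|V|}\delta$.

Let $\mathbf x$ be the value of $X$ in $\mathbf v_\pm$. Let $\tilde{\mathbf z}$ be the value of $Z$ in $\mathbf v_\pm$ with all flags equal to $1$. Let $E_\pm$ be the event that all flags in $Y$ equal $1$ and $\zeta_{m+1}=\pm1$. In the new models, put

$$\pi_\pm=P_{\mathbf x}(E_\pm,\tilde{\mathbf z}),\qquad\Pi(\lambda)=\pi^{(1)}_+\pi^{(2)}_--\pi^{(1)}_-\pi^{(2)}_+.$$

Factoring out $P^{(1)}_{\mathbf x}(\tilde{\mathbf z})P^{(2)}_{\mathbf x}(\tilde{\mathbf z})\le1$ shows that $|\Pi(\lambda)|\le2g(2\epsilon,\delta')/\delta'$ on $[1/2,1]$. Since $\Pi$ is a polynomial of degree at most $2|S|$, interpolation gives $|\Pi(0)|=O(g(2\epsilon,\delta'))$.

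Now let $\lambda=0$. Every vertex of $S$ has a directed path in $\mathcal G[S]$ to $Y\cup Z$. Hence all flags in $Y\cup Z$ equal $1$ exactly when all flags in $S$ do. Averaging over $\zeta_1,\dots,\zeta_m$ gives

$$\mathbb E\prod_{i=0}^m(1+\zeta_i\zeta_{i+1})=1+\epsilon^{d(w)}\zeta_0\zeta_{m+1}.$$

Therefore $\pi_\pm=2^{-m-2}\big(q_++q_-\pm\epsilon^{d(w)}(q_+-q_-)\big)$, and

$$\Pi(0)=4^{-m-1}\epsilon^{d(w)}\big(q^{(1)}_+q^{(2)}_--q^{(1)}_-q^{(2)}_+\big).$$

By (Q1), the last bracket has absolute value at least $\delta^2|\mathsf D\log(q_+/q_-)|$. Taking suprema yields

$$\epsilon^{d(w)}g_w(\epsilon,\delta)=O\big(g(2\epsilon,\delta')\big).\tag{4}$$

Estimates (3) and (4) prove the theorem. ∎

## 5 Proof of Theorem 2

By Theorem 1, it suffices to show that **LOCAL**$(w)=\min\{2,\kappa(w)\}$.

### 5.1 Sufficiency

Let $\Psi_v=(\psi_{\{a,v\}})_{a\in N_v}$, whose $v$-coordinate is $\psi_{\{v\}}$. For any set $A\ni v$, Lemma 1 gives

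$$\log Q[A_{\le v}]-\log Q[A_{<v}]=\mathbf 1_A\cdot\Psi_v+O(\epsilon^2).\tag{5}$$

For $A\in\mathbb A$, the left side is determined by the inputs, by (Q3). In particular, $\psi_{\{v\}}=\log Q[v]$ is $1$-known whenever $v$ is covered. Up to $O(\epsilon)$, the quantity $\Delta_w\log Q[S]$ is the sum of $\Delta_w\psi_{\{v\}}$ over $v\in S$ with $w\in Pa(v)$. Hence **LOCAL**$(w)\ge1$ implies that it is $1$-known.

We claim that throughout **SPAN**$(v)$, every $r\in L$ is supported on covered vertices and $r\cdot\Psi_v$ is $2$-known. Initially this follows from (5).

Suppose that $e_a$ is added because $r\in L$ agrees with it on $I_{v,a}$, and write $\psi=\psi_{\{a,v\}}$. Since $r_a=1$, the vertex $a$ is covered. Coordinates of $\Psi_v$ outside $I_{v,a}$ do not depend on $a$, so

$$\Delta_a\mathsf D\psi=\Delta_a\mathsf D(r\cdot\Psi_v)=O(\epsilon^2).$$

Since $a\notin Pa(v)$, (Q3) gives $\sum_aQ[a]e^\psi=1$. As $\psi=O(\epsilon)$, we get $\sum_aQ[a]\psi=O(\epsilon^2)$ in each model. Also $\mathsf DQ[a]=O(\epsilon)$ because $a$ is covered. Thus

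$$\sum_aQ^{(1)}[a]\,\mathsf D\psi=\mathsf D\Big(\sum_aQ[a]\psi\Big)-\sum_a(\mathsf DQ[a])\,\psi^{(2)}=O(\epsilon^2).$$

Both the variation of $\mathsf D\psi$ in $a$ and its average over $a$ are $O(\epsilon^2)$. So $\psi$ is $2$-known, which proves the claim.

Now suppose that **LOCAL**$(w)=2$. For each $v\in S$, choose $r_v\in L_v$ agreeing with $\mathbf 1_S$ on $I_{v,w}$. Summing (5) over $v\in S$ with $A=S$ gives

$$\Delta_w\log Q[S]=\sum_{v\in S}\Delta_w(r_v\cdot\Psi_v)+O(\epsilon^2),$$

which is $2$-known.

### 5.2 Necessity

The next lemma, proved in Appendix A, turns linear relations into pairs of models that agree *exactly* on the inputs. All observed variables now take values $\pm1$, and $\chi_T:=\prod_{t\in T}t$.

**Lemma 3.** For each $v\in V$, let $p_v$ be a positive conditional distribution of $v$ given its observed parents. Let $\{f_C\}$ be functions indexed by connected sets of size at most $j+1$ that share a common vertex. Suppose that:

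1. $f_C$ depends only on $Pa(C)$, and $\sum_hp_hf_C=0$ for each $h\in Rt(C)$;
2. $\sum_{C\subseteq A}f_C=0$ for each $A\in\mathbb A$;
3. $\sum_{C\subseteq S}f_C$ depends on $w$.

Then $g_w(\epsilon,\delta)=\Omega(\epsilon^j)$ for some $\delta>0$. In particular, $\kappa(w)\le j$.

When all $p_v$ are uniform, condition 1 holds for any multiple of $\chi_T$ with $Rt(C)\subseteq T\subseteq Pa(C)$.

**First case: LOCAL$(w)=0$.** Let $v\in S$ be uncovered with $w\in Pa(v)$. Apply Lemma 3 with uniform distributions, $j=0$, and the single function $f_{\{v\}}=\chi_{\{v,w\}}$.

**Second case: LOCAL$(w)=1$.** Let $v\in S$ be such that $L_v$ does not match $\mathbf 1_S$ on $I_{v,w}$. By duality, there is $n\in L_v^\perp$ supported on $I_{v,w}$ with $\mathbf 1_S\cdot n\ne0$.

Call $a\in N_v\setminus Pa(v)$ *live* if $e_a\notin L_v$. Since **SPAN** has stopped, duality gives for each live $a$ a vector $n^a\in L_v^\perp$ supported on $I_{v,a}$ with $n^a_a=1$.

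If $w\in Pa(v)$, put $\sigma=\chi_{\{v,w\}}$ and $\omega=1$. Otherwise put $\sigma=v$ and $\omega=w$. For constants $\beta_a$ to be chosen, define

$$\phi=\omega\,n+\sum_{a\text{ live}}\beta_a\,a\,n^a,\qquad f_{\{a,v\}}=\sigma\phi_a\quad(a\in N_v).$$

Here $\phi$ is a vector-valued function of the observed variables. Its values lie in $L_v^\perp$, so condition 2 holds.

We turn to condition 1. The supports of $n$ and the $n^a$ ensure that $f_{\{a,v\}}$ depends only on $Pa(\{a,v\})$. Give every vertex that is not live the uniform distribution. Each $f_{\{a,v\}}$ is odd in $v$, which settles the root $v$. The only other possible root is $a$, when $a\notin Pa(v)$. If such an $a$ is not live, then $\phi_a=0$. If it is live, then

$$\phi_a=b_a\,a+\ell_a.$$

Here $b_a-\beta_a$ is a fixed constant. The term $\ell_a$ is a function of the proper parents of $a$, and it involves only the constants $\beta_t$ with $t<a$. Choose the $\beta_a$ in topological order, so large that $|b_a|>\|\ell_a\|$, and set

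$$p_a=\tfrac12\big(1-a\,\ell_a/b_a\big).$$

Then $p_a>0$ and $\sum_ap_a\phi_a=0$, as required.

Finally, the coefficient of $\chi_{\{v,w\}}$ in $\sum_{C\subseteq S}f_C=\sigma\,\mathbf 1_S\cdot\phi$ is $\mathbf 1_S\cdot n$, plus $\beta_w\,\mathbf 1_S\cdot n^w$ if $w$ is live. It vanishes for at most one value of $\beta_w$, which we avoid. So condition 3 holds, and Lemma 3 with $j=1$ gives $\kappa(w)\le1$. ∎

## 6 Proofs of Theorems 3 and 4

### 6.1 Proof of Theorem 3

**Sufficiency.** Define $\Lambda_H(A):=\sum_{C\subseteq A,\ Rt(C)=H}\psi_C$. We first show that it is computable from $Q[A]$.

We may assume that $H$ is the root set of a connected subset of $A$, since otherwise the sum is zero. Let $K$ be the c-component of $V$ containing $H$, and let $A'=A\cap K\cap Pa(H)$. There is no directed edge within $H$, so by c-transitivity no vertex of $H$ has a child in $A'$. Again by c-transitivity, a connected $C\subseteq A$ has root set $H$ exactly when $H\subseteq C\subseteq A'$. Inclusion–exclusion gives

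$$\Lambda_H(A)=\sum_{B\subseteq H}(-1)^{|B|}\log Q[A'\setminus B].$$

Each $A'\setminus B$ is ancestral in $\mathcal G[A\cap K]$, and $A\cap K$ is a union of c-components of $A$. Computability follows from (Q2) and (Q3).

Let $\gamma^H$ solve (2) at level $k$ for each $H$. In the difference

$$\Delta_w\log Q[S]-\sum_H\sum_{A\in\mathbb A}\gamma^H_A\,\Delta_w\Lambda_H(A),$$

every term $\Delta_w\psi_C$ with $|C|\le k$ either vanishes or has coefficient zero. By Lemma 1 the difference is $O(\epsilon^k)$, so $\kappa(w)\ge k$.

**Necessity.** Suppose that (2) is unsolvable for some $H$ at level $k+1$. By duality there are numbers $n_C$, indexed by its equations, with $\sum_{C\subseteq A}n_C=0$ for all $A\in\mathbb A$ and $\sum_{C\subseteq S}n_C\ne0$. Apply Lemma 3 with uniform distributions and $f_C=n_C\chi_{H\cup\{w\}}$. It gives $\kappa(w)\le k$. ∎

**Remark 3.** C-transitivity cannot be dropped. Let $x\to a\to b\to y$, let each of $x,a,b$ have a bidirected edge to $y$, and let $\mathbb A=\{V\}$. For $P_x(y)$, all systems (2) are solvable at level $2$. Nevertheless the order is $1$, by Corollary 1.

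### 6.2 Proof of Theorem 4

Take a CNF formula, and let $\ell$ range over its literal occurrences. The vertices are $y,a,b$, together with $m_\ell,h_\ell$ for each $\ell$. The edges are:

- $b\leftrightarrow a\leftrightarrow y$, and $y\leftrightarrow m_\ell\leftrightarrow h_\ell$ for each $\ell$;
- $a\to y$ and $b\to y$, and $m_\ell\to y$ and $h_\ell\to b$ for each $\ell$;
- $h_{\ell'}\to m_\ell$ whenever $\ell'\neq\ell$ and the two literals are not opposite.

Let $B=\{y,a\}\cup\{m_\ell\}_\ell$. For each clause $i$, let $A_i=B\cup\{b\}\cup\{h_\ell:\ell\in i\}$. The collection $\mathbb A$ consists of $\{y,a\}$, $\{a,b\}$, $B$ and all the $A_i$. The target is $Q[S]$, with $Y=S=\{y,a,b\}$ and $X=V\setminus S$. Put $C_\ell=\{y,m_\ell,h_\ell\}$. We show that the order is at least $3$ exactly when the formula is unsatisfiable.

**First case: the formula is satisfiable.** Let $J$ contain exactly one true occurrence from each clause, and let $T=\{y\}\cup\{h_\ell:\ell\in J\}$. Set $f_S=\chi_T$, and $f_{C_\ell}=-\chi_T$ for $\ell\in J$. Each of these sets $C$ satisfies $Rt(C)\subseteq T\subseteq Pa(C)$. Each $A_i$ contains $S$ and exactly one $C_\ell$ with $\ell\in J$. The other inputs contain none of these sets. Lemma 3 gives $\kappa(y)\le2$, so the order is at most $2$.

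**Second case: the formula is unsatisfiable.** We have

$$\log Q[S]=\log Q[\{y,a\}]+\log Q[\{a,b\}]-\log Q[a]+\psi_S.$$

The first three terms are determined by the inputs, so it suffices to show that $\psi_S$ is $3$-known. By Lemma 1,

$$\log Q[y\mid A_i\setminus\{y\}]-\log Q[y\mid B\setminus\{y\}]=\psi_S+\sum_{\ell\in i}\psi_{C_\ell}+O(\epsilon^3),\tag{6}$$

and the left side is determined by the inputs.

The vertex $h_\ell$ has no observed parents, so $Q[h_\ell]$ is also determined by the inputs. Let $E_\ell$ be the operator that averages over $h_\ell$ with this distribution. Put $\rho=Q[\{m_\ell,h_\ell\}]/Q[m_\ell]$, which equals $Q[h_\ell]+O(\epsilon)$. The definition of $\psi$ gives $\rho\,e^{\psi_{C_\ell}}=Q[C_\ell]/Q[\{y,m_\ell\}]$. By (Q3), both $\rho$ and $\rho\,e^{\psi_{C_\ell}}$ sum to $1$ over $h_\ell$. Since $\psi_{C_\ell}=O(\epsilon^2)$, it follows that $E_\ell\psi_{C_\ell}=O(\epsilon^3)$.

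The operators $E_\ell$ commute. For each set $J$ of occurrences, define the projection of Hoeffding [1948],

$$\mathsf P_J=\prod_{\ell\in J}(\mathrm{Id}-E_\ell)\prod_{\ell\notin J}E_\ell.$$

These projections sum to the identity. If $\ell\notin J$, then $\mathsf P_J\psi_{C_\ell}=O(\epsilon^3)$. If $J$ contains an occurrence $\ell'$ opposite to $\ell$, then $\mathsf P_J\psi_{C_\ell}=0$, because $h_{\ell'}\notin Pa(C_\ell)$.

The remaining occurrences are mutually consistent. Since the formula is unsatisfiable, they miss some clause $i$. Applying $\mathsf P_J$ to (6) for this clause shows that $\mathsf P_J\psi_S$ is $3$-known. Summing over $J$ completes the proof. ∎

## 7 Conclusion

We measured the failure of c-gID by the power of the confounding strength that governs the unavoidable error. For arbitrary graphs and experiments, order at least two is decidable in polynomial time, while order at least three is coNP-hard. For c-transitive graphs we determined every order. For other graphs, we have not determined the exact finite order once it is at least two, and we do not know whether it is always an integer.

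## A Technical proofs

We start with an elementary estimate.

**Lemma 4.** Let $F$ be smooth on $[0,\epsilon]^n$, where $\epsilon\le1$. Suppose that $|\partial_JF|\le K$ for every $J\subseteq\{1,\dots,n\}$, where $\partial_J$ differentiates once in each coordinate of $J$. If $F(t)=0$ whenever fewer than $j$ coordinates of $t$ are nonzero, then $|F(\epsilon,\dots,\epsilon)|\le2^nK\epsilon^j$.

*Proof.* Let $F_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(\epsilon\mathbf 1_{J'})$. These numbers sum to $F(\epsilon,\dots,\epsilon)$, and $F_J=0$ when $|J|<j$. Each $F_J$ is the integral of $\partial_JF$ over a cube of volume $\epsilon^{|J|}$. ∎

### A.1 Proof of Lemma 1

The expansion of $\log Q[A]$ is Möbius inversion, and the dependence on $Pa(C)$ follows from (Q1).

Suppose that $C$ splits into nonempty parts $C_1,C_2$ that share no nonconstant hidden parent. Then $\log Q[B]=\log Q[B\cap C_1]+\log Q[B\cap C_2]$ for all $B\subseteq C$, so $\psi_C=0$. This covers every disconnected $C$.

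For a hidden variable $u$, let $\nu_u$ be its law and let $\nu^0_u$ be the point mass at a most likely value. Replace $\nu_u$ by

$$\nu^0_u+(t_u/\epsilon)(\nu_u-\nu^0_u),\qquad t_u\in[0,\epsilon].$$

Since $\|\nu_u-\nu^0_u\|_1\le2\epsilon$, each $Q[B]$ is multilinear in $t$ with $|\partial_JQ[B]|\le2^{|J|}$. For small $\epsilon$, it stays above $\delta/2$. Hence $\psi_C$ has bounded mixed derivatives.

If fewer than $|C|-1$ of the $t_u$ are nonzero, the nonconstant hidden variables cannot connect $C$, so $\psi_C=0$. Lemma 4 gives the bound. ∎

**Remark 4.** All results hold unchanged under a broader notion of weakness. Let each hidden variable be a pair of signals, one for each child, whose joint law is within total variation $\epsilon$ of a product law. In the proof above, take $\nu_u^0$ to be that product law. The constructions in Section 4 and Lemma 3 stay in this larger class.

### A.2 Proof of Lemma 2

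The distribution $\mu_\tau$ is proportional to $\exp\sum_{C\subseteq S}\psi_C^\tau$, where $\psi^\tau_C=(1-\tau)\psi_C^{(1)}+\tau\psi^{(2)}_C$. For $s\in S$, every variable of $S\setminus Z$ in $Pa(s)$ has the same value of $d$ as $s$. Along a bidirected edge in $S$, the value of $d$ changes by at most one. In particular, no potential couples variables of finite and infinite $d$. This settles $j=\infty$.

Let $j$ be finite. Say that $C$ *crosses* $i\in\{1,\dots,j\}$ if it contains a vertex with $d<i$ and a vertex with $d\ge i$. A connected $C$ crosses at most $|C|-1$ values of $i$.

Multiply $\psi^\tau_C$ by $t_i/\epsilon$ for each $i$ that $C$ crosses, where $t\in[0,\epsilon]^j$. By Lemma 1, the modified potentials and their mixed derivatives in $t$ are bounded. So the resulting covariance has mixed derivatives of size $O(\|f\|)$.

If some $t_i=0$, the variables with $d<i$ are independent of those with $d\ge i$. The first group contains $Y$ and the second contains the arguments of $f$, so the covariance vanishes. Lemma 4 completes the proof. ∎

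### A.3 Proof of Lemma 3

The first model has constant hidden variables and mechanisms $p_v$. Thus $Q^{(1)}[A]=\prod_{v\in A}p_v$.

By condition 1, the function $f_C\prod_{v\in C}p_v$ is odd in every root of $C$. It is therefore a linear combination of monomials $\chi_T$ with $Rt(C)\subseteq T\subseteq Pa(C)$. List all resulting terms as $\alpha_i\chi_{T_i}$, and let $C_i$ be the set from which term $i$ came.

Following Evans [2018], write

$$\chi_{T_i}=\prod_{v\in C_i}\chi_{T_{i,v}},\qquad v\in T_{i,v}\subseteq Pa(v).$$

To obtain this, start from $T_{i,v}=\{v\}$. Each $t$ in the symmetric difference of $T_i$ and $C_i$ has a child in $C_i$. Add $t$ to the set of one such child.

Choose a spanning tree of bidirected edges for each $C_i$. In the second model, each hidden variable $u$ is a vector $(\zeta_{u,i})_i$. It is zero with probability $1-\epsilon$, and otherwise consists of independent uniform signs. Hence $\mathbb E\zeta_{u,i}=0$ and $\mathbb E\zeta_{u,i}\zeta_{u,i'}=\epsilon\,\mathbf 1[i=i']$. Define

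$$P^{(2)}(v\mid pa(v),\mathbf u)=p_v+\sum_{i:\,v\in C_i}\eta_{i,v}\,\chi_{T_{i,v}}\prod_{u}\zeta_{u,i},$$

where $u$ ranges over the edges of the $i$-th tree at $v$. Let $v^*$ be the common vertex of the sets $C_i$, and take

$$\eta_{i,v}=\eta\quad(v\ne v^*),\qquad\eta_{i,v^*}=c\,\alpha_i\,\eta^{1-|C_i|}\epsilon^{\,j+1-|C_i|}.$$

Choose first $\eta>0$ and then $c>0$ small enough that every mechanism is at least $p_v/2$ for all $\epsilon\le1$. The mechanisms sum to one because $v\in T_{i,v}$. Both models thus lie in $\mathbb M_{\epsilon,\delta}$ for some $\delta$ independent of $\epsilon$.

Expand the product defining $Q^{(2)}[A]$. Each $v\in A$ selects either $p_v$ or a term $i$. A hidden variable has only two children. So if $v$ selects $i$, the expectation vanishes unless all its neighbours in the $i$-th tree lie in $A$ and also select $i$. Then all of $C_i$ selects $i$. Since every $C_i$ contains $v^*$, at most one term is selected, and its tree contributes $\epsilon^{|C_i|-1}$. For every $A\subseteq V$ we obtain the exact identity

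$$Q^{(2)}[A]=Q^{(1)}[A]\Big(1+c\,\epsilon^j\sum_{C\subseteq A}f_C\Big).$$

The pair is admissible by condition 2. By condition 3, $\|\Delta_w\mathsf D\log Q[S]\|=\Omega(\epsilon^j)$. ∎

### A.4 Proof of Proposition 1

If the effect is c-gID, its gap is zero. Suppose that it is not.

Factor $Q[S]$ in (1) over the c-components of $S$. The components on which $d=\infty$ share no variable of $S\setminus Z$ with the others, so their factors cancel. Factors that involve no variable of $S\setminus Z$ also cancel. Hence there are a c-component $C$ of $S$ and a variable $w\in Pa(C)\cap(S\setminus Z)$ such that $Q[C]$ is not gID and $d(w)<\infty$.

Let $\mathbb A'=\{A\in\mathbb A:C\subseteq A\}$. For $A\in\mathbb A'$, choose a minimal $F_A$ with $C\subseteq F_A\subseteq A$ and $Q[F_A]$ gID. Then $F_A\ne C$. By (Q2), (Q3) and minimality, $F_A$ is connected and $Rt(F_A)\subseteq C$. Since $C$ is a c-component of $S$, we have $F_A\not\subseteq S$.

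For $J\subseteq\mathbb A'$, put $C_J=C\cup\bigcup_{A\in J}F_A$. With $T=Rt(C)\cup\{w\}$, each $C_J$ is connected and satisfies $Rt(C_J)\subseteq T\subseteq Pa(C_J)$. Assign $(-1)^{|J|}\chi_T$ to $C_J$, adding the functions when sets coincide. For any $B\subseteq V$, the functions assigned to subsets of $B$ sum to

$$\chi_T\,\mathbf 1[C\subseteq B]\prod_{A\in\mathbb A'}\big(1-\mathbf 1[F_A\subseteq B]\big).$$

This equals $0$ for $B\in\mathbb A$ and $\chi_T$ for $B=S$. Lemma 3 gives $\kappa(w)\le|V|-1$. Since $d(w)\le|V|-1$, Theorem 1 gives the bound. ∎

### A.5 Proof of Corollary 1

All vertices are covered, and $d=0$ on $S$. Throughout **SPAN**$(v)$, the space $L$ consists of the vectors that are constant on a set $M$, initially $N_v$. Each step removes from $M$ a vertex outside $Pa(v)$ that has no child in $M$. At the end, $M$ consists of $v$ and the vertices with a directed path to $v$ inside $N_v$.

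Since $I_{v,v}=N_v$, the algorithm returns $1$ exactly when $M\not\subseteq S$ for some $v\in S$, and it returns $2$ otherwise. On a directed path from outside $S$ to $v$, the last vertex outside $S$ belongs to $X$. So $M\not\subseteq S$ is equivalent to the existence of the stated path. ∎
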